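\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\run}{\mathit{run}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Computational Power of Noisy Dynamic Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brul\'e showed that dynamic Bayesian networks of constant size are
Turing-complete, using a network in which every distribution is a point mass.
This paper shows that they remain Turing-complete when every hidden and output
variable is noisy. Three linear Gaussian variables of any prescribed variance,
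with ordinary softmax children, simulate a two-stack machine in real time, and
the probability of ever making an error can be made arbitrarily small. With
thirteen Gaussian variables, the discrete variables may in addition take
adversarial values with any fixed probability below $1/2$ at every step. A
computation of $T$ steps on an uncoded input of length $n$ then takes
$n+O(T\log T)$ time slices. The constant $1/2$ cannot be raised, failures cannot
also be allowed in the continuous variables, and the exponential range of
values used by the constructions is unavoidable.
\end{abstract}

\section{Introduction}

A dynamic Bayesian network (DBN) describes a random process by repeating one
finite directed graphical model at each time step \cite{DK89,Murphy02}. When
discrete and continuous variables are mixed, the standard choice is to make the
continuous variables conditionally linear Gaussian and to give their discrete
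children softmax distributions \cite{LSK01}. Recurrent switching linear
dynamical systems are a closely related family \cite{Linderman17}.

Brul\'e \cite{Brule16} proved that a DBN with a fixed number of variables per
slice can simulate a two-stack machine, and hence a Turing machine, in real
time. His network lies on the boundary of the standard family: its Gaussians
have variance zero, its softmax functions have infinite slope, and its tables
contain only zeros and ones. He observes that any positive variance eventually
corrupts the simulated stacks. General results on analog computation point in
the same direction. Under mild assumptions on the noise, systems with a bounded
state space recognize only regular languages \cite{MO98,BRS04}, and saturated
neural networks with Gaussian noise recognize still fewer \cite{MS99}.

This leaves the question of whether Turing-completeness belongs to the
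probabilistic model or only to its deterministic limit. This paper shows that
it belongs to the model. First, the real-time simulation is possible with any
variance and with finite softmax weights. Second, and this is the main result,
a simulation with logarithmic slowdown is possible even when the discrete
variables fail at a constant rate, for every rate below $1/2$. In that setting,
arbitrarily long bursts of wrong instructions occur with probability one, and
the network has to detect and undo them using the same unreliable variables.

Several earlier results are close. Analytic maps on unbounded domains can
simulate Turing machines under perturbations of small bounded size
\cite{GCB08,GZ21}. They rely on nonlinear rounding at every step, which does not
protect against Gaussian tails. \c{C}apuni and G\'acs \cite{CG21} construct a
one-tape Turing machine that computes reliably, on an encoded input, when each
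step fails with a sufficiently small constant probability. Their machine is
limited to local operations on a tape, whereas ours acts linearly on a few noisy
real numbers, so the two models are not directly comparable. Reachability is
undecidable for hybrid systems with continuously distributed time delays
\cite{BBRRV20}, and temporal causal models with countably many noiseless
variables are Turing-complete \cite{GAL26}. We know of no earlier universality
theorem for Gaussian and softmax networks with non-degenerate distributions.

\section{The Model and Main Results}

Slice $t\ge1$ of our networks contains an input $U_t\in\{0,1,\square\}$, a
hidden \emph{mode} $S_t$ with finitely many values, $d$ hidden real variables
forming a vector $X_t$, and an output $Y_t\in\{\run,\halt_0,\halt_1\}$. The
inputs are observed root variables, and all probabilities are conditional on
them. A word of length $n$ is presented as $U_1,\dots,U_n$, followed by blanks
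$\square$. The prior is $X_0\sim\mathcal N(m_0,\sigma^2I)$, and
\begin{align*}
P(S_t=s\mid X_{t-1})&\propto\exp\langle a_s,X_{t-1}\rangle,\\
X_t\mid X_{t-1},S_t,U_t&\sim\mathcal N(A_{S_t,U_t}X_{t-1},\,\sigma^2I),\\
P(Y_t=y\mid X_t)&\propto\exp\langle b_y,X_t\rangle .
\end{align*}
Here $\sigma>0$, and the vectors $m_0,a_s,b_y$ and the matrices $A_{s,a}$ are
rational and independent of time. We call this a \emph{Gaussian--softmax
network} of dimension $d$ and variance $\sigma^2$. Over any finite number of
slices, its hidden and output variables have a strictly positive joint density.

A softmax variable is nearly deterministic when its parents are large. To take
away this source of reliability as well, say that the network is run with
\emph{failure rate} $\eta$ if each $S_t$ and each $Y_t$ \emph{fails} with
probability $\eta$, according to a fresh independent coin. The value of a failed
variable is chosen by an adversary who knows the input and the whole past. The
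children of the variable see this value and are not told of the failure. If
failed variables take uniformly random values, we speak of \emph{uniform
failures}. The result is then an ordinary DBN in which all conditional
probabilities of $S_t$ and $Y_t$ are bounded below by a positive constant.

A \emph{$k$-stack machine} has $k$ stacks and a finite control, with two
absorbing states $\halt_0,\halt_1$ distinct from the initial state. In one step
it reads the state and the top symbols, changes state, and replaces each top
symbol by a word, possibly empty. Each stack has a bottom marker that is never
removed. An \emph{online} machine starts with only these markers on its stacks
and also reads $U_t$ at step $t$, as in \cite{Brule16}. An \emph{offline}
machine starts with its input already pushed onto the first stack. The
\emph{status} of a machine is $\halt_i$ in state $\halt_i$, and $\run$
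otherwise. Two stacks per tape simulate a Turing machine in linear time.

\begin{theorem}\label{thm:realtime}
For every online $k$-stack machine and all $\sigma,\varepsilon>0$, there is a
Gaussian--softmax network of dimension $k+1$ and variance $\sigma^2$ with the
following property. On every input sequence, with probability at least
$1-\varepsilon$, the output $Y_t$ equals the status of the machine after $t$
steps simultaneously for all $t$.
\end{theorem}

\begin{theorem}\label{thm:main}
For every offline $k$-stack machine, all $\sigma,\varepsilon>0$ and every
$\eta<1/2$, there are a Gaussian--softmax network of dimension $k+11$ and
variance $\sigma^2$ and a constant $C$ with the following property. Run the
network with failure rate $\eta$, against any adversary, on any input, and let
$n$ be the length of the input. With probability at least $1-\varepsilon$, the
following hold at all times $t$ at which $Y_t$ does not fail.
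\begin{enumerate}
\item[(a)] If the machine never reaches $\halt_i$, then $Y_t\ne\halt_i$.
\item[(b)] If the machine reaches $\halt_i$ after $T$ steps and
$t\ge n+CT\log_2(T+1)$, then $Y_t=\halt_i$.
\end{enumerate}
\end{theorem}

The networks do not depend on $n$ or $T$. In Theorem~\ref{thm:main}, a wrong
answer has probability at most $\eta+\varepsilon$ at every time, and the right
answer has probability at least $1-\eta-\varepsilon$ from the time in (b)
onward. The criterion in \cite{Brule16} is that a network answers $i$ when
$P(Y_t=\halt_i)>1/2$. Taking $k=2$ and $\varepsilon<1/2-\eta$ therefore gives
Turing-completeness in that sense, with thirteen continuous variables.

\subsection{What noisy networks cannot do}

Theorem~\ref{thm:main} gives Turing-completeness for every failure rate at which
it is possible. At $\eta=1/2$, an adversary that sets each failed $Y_t$ to
$\run$ keeps both halting probabilities at or below $1/2$. Two other features of
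the theorem are also forced. In the next two propositions, the discrete
variables have either no failures or uniform failures.

The first is that the continuous variables are perturbed but never erased. The
argument is the Doeblin argument used in \cite{MS99}.

\begin{proposition}\label{prop:erase}
Suppose that each continuous variable is replaced, independently with
probability $\eta>0$, by a fresh $\mathcal N(0,\sigma^2)$ sample. For any two
inputs of length at most $n$ and any $t\ge n$, the two laws of $Y_t$ are within
$(1-\eta^d)^{t-n}$ in total variation.
\end{proposition}

\begin{proof}
Use the same replacement coins and fresh samples in both runs. In each slice
after the $n$th, all $d$ variables are replaced with probability $\eta^d$. Once
this happens the two vectors $X_t$ agree, and the runs can be coupled to agree
from then on.
\end{proof}

The second is that $X_t$ grows exponentially in our constructions. The next
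proof combines discretization of the state, as in \cite{MO98}, with the standard
one-way communication bound for the index function \cite{KNR99}. Throughout,
$\|\cdot\|$ denotes the maximum norm or its operator norm.

\begin{proposition}\label{prop:growth}
Consider the problem of deciding whether the two halves of a binary word of even
length have a $1$ in a common position. Suppose that, for some $\nu>0$, a
Gaussian--softmax network gives the right answer on each input with probability
at least $1/2+\nu$ at all sufficiently large times. Then there is $c>0$ such
that, for every large $n$, some $n$-bit prefix gives
$P(\|X_n\|>2^{cn})>\nu/4$.
\end{proposition}

\begin{proof}
Softmax distributions, and Gaussians of fixed variance, are Lipschitz in total
variation as functions of their scores and means. So there is $h>0$ such that
moving $X_n$ by at most $h$ changes the law of all later slices by at most
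$\nu/4$. Let $H_2$ be the binary entropy function, and choose $c>0$ with
$cd<1-H_2(1/2+\nu/2)$.

Suppose that the conclusion fails for $n$. Give the network a uniformly random
prefix $Z\in\{0,1\}^n$. Let $W$ be $X_n$ rounded to the grid $h\mathbb Z^d$ if
$\|X_n\|\le2^{cn}$, and $0$ otherwise. Restart the network from $W$, supply a
second half whose only $1$ is in position $i$, and read the output at a
sufficiently late time. This recovers $Z_i$ with probability at least
$1/2+\nu/2$. By Fano's inequality,
\[
n=H(Z)\le H(W)+\sum_{i=1}^nH(Z_i\mid W)\le cdn+O(1)+nH_2(1/2+\nu/2),
\]
which is false for large $n$.
\end{proof}

\subsection{A real-time network with Gaussian and softmax variables}

Multiplying the state by a large constant at each step makes new noise
negligible, but it amplifies old noise along with the signal. If all updates are
invertible, however, all the noise can be charged to one small error in the
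initial state. We first state this in a form that serves both theorems.

An \emph{affine controller} on $\R^{d-1}$ consists of the following rational
data:
\begin{itemize}
\item an initial point $r_0$, a radius $\delta>0$ and a margin $\rho>0$;
\item affine functions $\ell_1,\dots,\ell_m$, called \emph{tests};
\item an invertible affine map $g_{s,a}$ for each sign vector
$s\in\{\pm1\}^m$ and each input symbol $a$;
\item an affine \emph{score} $h_y$ for each of the three outputs $y$.
\end{itemize}
The coordinates of $\R^{d-1}$ are called \emph{registers}. A sign vector $s$ is
\emph{faithful} at $r$ if $s_i\ell_i(r)>-\rho$ for all $i$. It then reports the
right sign of every test with $|\ell_i(r)|\ge\rho$. An output $y$ is faithful at
$r$ if $h_y(r)>h_{y'}(r)-\rho$ for all $y'$.

\begin{lemma}\label{lem:noise}
For every affine controller on $\R^{d-1}$ and all $\sigma,\varepsilon>0$, there
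is a Gaussian--softmax network of dimension $d$ and variance $\sigma^2$, with
modes $\{\pm1\}^m$, that has the following property for every input, failure
rate and adversary. Put $G_t=g_{S_t,U_t}\circ\dots\circ g_{S_1,U_1}$. With
probability at least $1-\varepsilon$, there are points $r^{(t)}$, $t\ge0$, with
$\|r^{(t)}-r_0\|\le\delta$, such that every $S_{t+1}$ and every $Y_t$ either
fails or is faithful at $G_t(r^{(t)})$.
\end{lemma}

\begin{proof}
For an affine map $g$ or function $\ell$, let $\hat g$ and $\hat\ell$ be the
linear ones with $\hat g(1,r)=(1,g(r))$ and $\hat\ell(1,r)=\ell(r)$. Let
$\Lambda=2\max_{s,a}\|\hat g_{s,a}^{-1}\|\ge2$. For a large integer $\Gamma$, set
\[
m_0=\Gamma(1,r_0),\quad A_{s,a}=\Lambda\hat g_{s,a},\quad
\langle a_s,\cdot\rangle=\tfrac12\sum_is_i\hat\ell_i,\quad
\langle b_y,\cdot\rangle=\hat h_y .
\]
Let $\zeta_t\sim\mathcal N(0,\sigma^2I)$ be the noise added to $X_t$. Whatever
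the modes are,
\[
X_t=\Gamma\Lambda^t\hat G_t\bigl((1,r_0)+\Delta_t\bigr),\qquad
\Delta_t=\frac1\Gamma\sum_{i=0}^t\Lambda^{-i}\hat G_i^{-1}\zeta_i ,
\]
and $\|\Delta_t\|\le\Gamma^{-1}\sum_{i\le t}2^{-i}\|\zeta_i\|$.

Choose $\delta'>0$ so that every vector within $\delta'$ of $(1,r_0)$ has the
form $\lambda(1,r)$ with $\lambda\ge1/2$ and $\|r-r_0\|\le\delta$. Let
$\mathcal E_t$ be the event $\sum_{i\le t}2^{-i}\|\zeta_i\|\le\Gamma\delta'$.
Since $\mathbb E\|\zeta_i\|\le d\sigma$, Markov's inequality shows that all the
$\mathcal E_t$ hold, except with probability at most $2d\sigma/(\Gamma\delta')$.
On $\mathcal E_t$ we can write
\[
X_t=\lambda_t\bigl(1,G_t(r^{(t)})\bigr),\qquad
\lambda_t\ge\Gamma2^{t-1},\qquad\|r^{(t)}-r_0\|\le\delta .
\]

The event $\mathcal E_t$ is determined before $Y_t$ and $S_{t+1}$ are drawn.
Condition on a past in which it holds. Under the softmax distribution the
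coordinates of $S_{t+1}$ are independent logistic variables, and each violates
its faithfulness inequality with probability at most $e^{-\rho\lambda_t}$. Each
of the at most two unfaithful outputs also has softmax probability at most
$e^{-\rho\lambda_t}$. The total probability of an exception is thus at most
\[
\frac{2d\sigma}{\Gamma\delta'}+(m+2)\sum_{t\ge0}\exp(-\rho\Gamma2^{t-1}),
\]
which is below $\varepsilon$ for large $\Gamma$.
\end{proof}

To use the lemma we need controllers whose decisions, for all time, are
insensitive to a small error in the initial point. The usual positional encoding
of stacks \cite{Moore90,SS95} has this property, because the error stays beneath
the bottom marker.

Number the stack symbols $0,\dots,\gamma-1$, where $\gamma\ge2$, and number the
states consecutively from $0$. A \emph{situation} consists of a state $p$ and
top symbols $a_1,\dots,a_k$. We identify it with its index
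\[
c=1+p\gamma^k+\sum_{i=1}^ka_i\gamma^{i-1}\in\{1,\dots,N\},
\]
where $N$ is the number of situations. Let $B=100kN$. If stack $i$ holds
$a_{i,0}a_{i,1}\cdots$, read from the top, encode it by
\[
q_i=\gamma^{i-1}\sum_ha_{i,h}B^{-h},
\]
and add $1+p\gamma^k$ to $q_1$ to record the state. Write
$z(q)=q_1+\dots+q_k$.

The step taken in situation $c$ is carried out by an invertible affine map $T_c$
of $\R^k$. In each coordinate, it subtracts the contributions of the old state
and top symbol as specified by $c$, multiplies by $B^{1-l}$, where $l$ is the
length of the replacement word, and adds the contributions of that word and of
the new state. For an online machine the map also depends on the input symbol.
Note that $T_c$ is defined on all of $\R^k$, including points that do not encode
situation $c$.

Suppose that we start with only the bottom markers, make an error of at most
$1/(20k)$ in each $q_i$, and then apply the maps of a correct computation. When
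a stack has height $H\ge1$, its initial error has been multiplied by
$B^{1-H}\le1$. So if the current situation is $c$, then
\begin{equation}\label{eq:read}
|z(q)-c|\le\frac{kN}{B-1}+\frac1{20}\le\frac1{10}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:realtime}]
Use the registers $q$, with $\delta=1/(20k)$ and $\rho=1/4$. The tests are
$z-c-1/2$ for $1\le c<N$. A sign vector with $c-1$ positive entries selects the
map $T_c$ for the current input symbol. Number the states so that $\halt_0$ is
first and $\halt_1$ is last, and let
\[
h_{\run}=0,\qquad h_{\halt_0}=\gamma^k+\tfrac12-z,\qquad
h_{\halt_1}=z-(N-\gamma^k+\tfrac12).
\]
Work on the event of Lemma~\ref{lem:noise}, with no failures. If the first $t$
maps are those of the correct computation, then \eqref{eq:read} holds at
$G_t(r^{(t)})$. The only faithful output there is the status of the machine, and
the only faithful sign vector selects the correct next map. The theorem follows
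by induction.
\end{proof}

\subsection{A network whose discrete variables fail at a constant rate}

A failed mode applies the wrong map to the registers. The maps are invertible,
so the damage can be undone if the network can tell that something is wrong and
which map was applied last. Attempts to undo damage may themselves fail, and the
result is a random walk on a tree with a drift toward the correct computation.
This use of backtracking comes from noisy search and interactive coding
\cite{FRPU94,Schulman96}. Treating the rules of a machine as invertible letters
that act even on meaningless configurations is familiar from $S$-machines
\cite{SBR02}.

The difficulty is that a few further failures can bury a wrong move under moves
that look correct, while the network has only finitely many linear tests. We
separate consecutive machine steps by logarithmically many waiting steps. This
has two effects. Evidence of a wrong step stays visible for a long time. Also, a
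certain pair of registers stays bounded along the correct computation, although
it is large whenever an uncancelled inverse move occurs anywhere in the history.

\paragraph{The clock.}
Add two stacks to the machine, a source and a target, both initially without
tokens. At each step, if the source has a token, remove it and push two onto the
target. Otherwise push one token onto the target, exchange the roles of the two
stacks, and call the step a \emph{tick}. The clock continues after the original
machine halts. Ticks occur at steps $1,3,7,\dots$, so there are
$\lfloor\log_2(j+1)\rfloor$ of them in the first $j$ steps.

From now on $N$, $q$, $z$ and $T_c$ refer to this machine with $k+2$ stacks,
whose transitions are defined arbitrarily in situations that cannot occur. Let
$\mathrm{tick}(c)\in\{0,1\}$ indicate whether the step taken in situation $c$ is
a tick. Let $o(c)$ be $1$, $-1$ or $0$ according as the original machine has
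status $\halt_1$, $\halt_0$ or $\run$ in situation $c$. Put
\[
\theta=\frac1{10(N+2)},\qquad\mu=\theta^2,\qquad
L_j=L_0+K\lfloor\log_2(j+1)\rfloor ,
\]
where the positive integers $K$ and $L_0$ will be chosen later. The radius of
the controller is $\delta=\mu$. Since $N\ge2^{k+2}$, we have $\mu\le1/900$ and
$\mu\le1/(20(k+2))$, so \eqref{eq:read} applies.

\paragraph{Registers and moves.}
In addition to $q\in\R^{k+2}$ there are eight registers: a history pair $(x,y)$,
a timer $\tau$, its reset value $R$, two check registers $E$ and $F$, and two
counters $J$ and $O$. The network given by Lemma~\ref{lem:noise} therefore has
dimension $k+11$. At the initial point $r_0$, the vector $q$ encodes the initial
state with only the bottom markers, and
\[
(x,y)=(N+1,1),\qquad\tau=R=2^{L_0},\qquad E=1,\qquad F=J=O=0 .
\]
For $0\le c\le N$ define a linear map $M_c(x,y)=(x',y')$ by
\[
y'=y+cx,\qquad x'=cy'+\mu x .
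\]
Its inverse is given by $x=(x'-cy')/\mu$ and $y=y'-cx$.

The moves are named by \emph{letters}. The waiting letter $0$ applies $M_0$ to
$(x,y)$, halves $\tau$, and changes nothing else. A letter $c\in\{1,\dots,N\}$
acts as follows, where primes denote new values:
\begin{align*}
q'&=T_c(q), & (x',y')&=M_c(x,y),\\
R'&=2^{K\,\mathrm{tick}(c)}R, & \tau'&=\mu\tau+R',\\
E'&=\mu E+\tau, & F'&=\mu F+z(q)-c,\\
J'&=J+1, & O'&=O+o(c).
\end{align*}
Thus $E$ records when the last machine step was taken, and $F$ records whether
it was the right step. All these affine maps are invertible, since the old
values can be recovered line by line. We call $0,\dots,N$ the \emph{forward}
letters, and add \emph{inverse} letters $\bar0,\dots,\bar N$ that act by the
inverse maps.

When $U_t\in\{0,1\}$, the controller ignores the mode and pushes $U_t$ onto the
first stack. This is an invertible affine change of $q_1$ alone. When
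$U_t=\square$, it applies a letter determined by the mode, by a rule given
below. The letters applied so far, read from left to right, form a word. After
adjacent pairs $c\bar c$ and $\bar cc$ are repeatedly cancelled, we obtain a
\emph{reduced} word with the same action.

Fix an input, and let $c_j$ be the situation in which the machine takes step
$j$. The correct sequence of moves is the infinite word
\[
\pi=0^{L_0}\,c_1\,0^{L_1}\,c_2\,0^{L_2}\cdots .
\]
Write each reduced word as $w=uv$, where $u$ is its longest common prefix with
$\pi$, and let $j(w)$ be the number of nonzero letters in $u$. The
\emph{registers at $w$} are obtained by starting from any point within $\mu$ of
$r_0$, loading the input, and applying $w$. The next two lemmas hold for every
such starting point.

\paragraph{Reading the history.}
Define closed double cones in the plane by
\begin{align*}
\mathcal C_c&=\{|x-cy|\le\theta|y|\}&&(0\le c\le N+1),\\
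\mathcal C_{\bar c}&=\{|y+cx|\le\theta|x|\}&&(0\le c\le N).
\end{align*}
The ratio $x/y$ lies in $[c-\theta,c+\theta]$ on $\mathcal C_c$. It lies in
$[-1/(c-\theta),-1/(c+\theta)]$ on $\mathcal C_{\bar c}$ for $c\ge1$, and it has
absolute value at least $1/\theta$, possibly infinite, on $\mathcal C_{\bar0}$.
Hence any two of the cones meet only at the origin. Part (a) of the next lemma
is an instance of Klein's ping-pong argument \cite{dlH00}. Parts (b) and (c)
detect buried inverse letters.

\begin{lemma}\label{lem:history}
The history pair at a reduced word $w$ satisfies the following.
\begin{enumerate}
\item[(a)] If $w$ ends in the letter $a$, then $(x,y)\in\mathcal C_a$ and
$\|(x,y)\|\ge1/2$.
\item[(b)] If $w$ contains an inverse letter, then $\|(x,y)\|\ge4(N+2)$.
\item[(c)] If $w$ is a prefix of $\pi$, then $\|(x,y)\|\le2(N+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonzero point of $\mathcal C_c$, put $\alpha=x/y$, and call $|y|$ its
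\emph{size} and $\alpha-c$ its \emph{deviation}. For a nonzero point of
$\mathcal C_{\bar c}$, put $\beta=y/x$, and call $|x|$ its size and $\beta+c$
its deviation. The starting pair lies in $\mathcal C_{N+1}$, and its size is
within $\mu$ of $1$. Direct substitution gives the effect of a letter $e$ or
$\bar e$, with the new size and deviation measured as for the cone of that
letter:
\[
\begin{array}{c|c|c|c}
\text{old cone}&\text{letter}&\text{size multiplied by}&\text{new deviation}\\
\hline
\mathcal C_c&e&1+e\alpha&\mu\alpha/(1+e\alpha)\\
\mathcal C_c&\bar e,\ e\ne c&|\alpha-e|/\mu&\mu/(\alpha-e)\\
\mathcal C_{\bar c}&e,\ e\ne c&|\beta+e|&\mu/(\beta+e)\\
\mathcal C_{\bar c}&\bar e&(1-e\beta)/\mu&\mu\beta/(1-e\beta)
\end{array}
\]
We have $\alpha\ge-\theta$ and $\beta\le\theta$. So each of $1+e\alpha$,
$|\alpha-e|$, $|\beta+e|$ and $1-e\beta$ is at least $1/2$ in its row. Also
$|\alpha|,|\beta|\le N+2$. The new deviation is therefore at most
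$2\mu(N+2)<\theta$ in absolute value. By induction, the pair lies in the cone of
the last letter.

Every inverse letter multiplies the size by at least $1/(2\mu)$. Now consider a
maximal block of forward letters. Once $\alpha>0$, it stays positive for the
rest of the block, and all further factors are at least $1$. So a block at the
start of $w$ does not decrease the size. In any other block, the first letter
contributes a factor of at least $1/2$, and later zeros contribute $1$. The
first nonzero letter contributes at least $1/2$ and makes $\alpha$ positive.
Such a block thus contributes at least $1/4$ in total, and it is preceded by an
inverse letter. If $w$ has $i$ inverse letters, the final size is at least
$\frac12(8\mu)^{-i}$. This proves (a), and it proves (b) because
$1/(16\mu)\ge4(N+2)$.

Along $\pi$ we have $0<\alpha\le N+2$, and the letter $0$ fixes $y$ and
multiplies $\alpha$ by $\mu$. So $c_{j+1}$ multiplies $y$ by at most
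$1+N(N+2)\mu^{L_j}$. Since
\[
\sum_{j\ge0}\mu^{L_j}=\mu^{L_0}\sum_{h\ge0}(2\mu^K)^h\le2\mu ,
\]
we get $0<y\le(1+\mu)\exp(2\mu N(N+2))\le(1+\mu)\exp(1/50)<2$. This proves (c).
\end{proof}

\paragraph{Recognizing the correct computation.}
Consider the conditions
\begin{equation}\label{eq:check}
\|(x,y)\|\le3(N+2),\qquad\tau\ge\tfrac34,\qquad|E-1|\le\tfrac14,\qquad
|F|\le\tfrac12 ,
\end{equation}
which amount to nine affine inequalities.

\begin{lemma}\label{lem:check}
Let $w=uv$ be a reduced word, and let $j=j(w)$.
\begin{enumerate}
\item[(a)] If $v$ is empty, all the inequalities \eqref{eq:check} hold with
slack at least $1/5$. If the next letter of $\pi$ is $0$, then $\tau\ge1.9$.
Otherwise $\tau\le1.1$ and $|z(q)-c_{j+1}|\le1/10$.
\item[(b)] If $0<|v|\le L_j$, one of the inequalities \eqref{eq:check} is
violated by at least $1/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_j$ be the prefix of $\pi$ that ends with $c_j$, and let $\pi_0$ be
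empty. We claim that at $\pi_j0^m$, for every $m\ge0$,
\begin{equation}\label{eq:inv}
\Bigl|\frac R{2^{L_j}}-1\Bigr|\le\mu,\quad
\Bigl|\frac\tau{2^{L_j-m}}-1\Bigr|\le0.02,\quad|E-1|\le0.03,\quad|F|\le0.2 .
\end{equation}
The letter $0$ preserves these statements, and they hold for $j=m=0$. The
statement about $R$ follows from the number of ticks. Just before $c_{j+1}$ is
applied we have $m=L_j$, so $|\tau-1|\le0.02$, and $|z(q)-c_{j+1}|\le0.1$ by
\eqref{eq:read}. Just afterwards, $|\tau/2^{L_{j+1}}-1|\le3\mu$,
$|E-1|\le0.02+2\mu$ and $|F|\le0.1+\mu$. This proves the claim by induction.
Part (a) follows from \eqref{eq:read}, \eqref{eq:inv} and
Lemma~\ref{lem:history}(c).

For (b), Lemma~\ref{lem:history}(b) settles the case in which $v$ contains an
inverse letter. Suppose that $v$ has only forward letters. There are three
cases.

\emph{No letter of $v$ is nonzero.} Then $w=\pi_j0^m$ with $m>L_j$, so
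$\tau\le0.51$.

\emph{Exactly one letter of $v$ is nonzero.} Then $w=\pi_j0^mc\,0^{m'}$ with
$c\ne0$, and the last $m'$ letters do not change $E$ or $F$. If $m<L_j$, then
$E\ge1.96$. If $m>L_j$, then $E\le0.51+2\mu\le0.52$. If $m=L_j$, then
$c\ne c_{j+1}$, since otherwise this letter would belong to $u$. In that case
\eqref{eq:read} gives $|F|\ge0.9-\mu\ge0.8$.

\emph{At least two letters of $v$ are nonzero.} Forward letters keep $R$, $\tau$
and $E$ positive and never decrease $R$. So after the second-to-last nonzero
letter, $\tau\ge R\ge0.98\cdot2^{L_j}$. At most $L_j-2$ zeros separate this
letter from the last nonzero letter. Hence $E\ge4\cdot0.98$ at $w$.
\end{proof}

We can now specify the controller's decisions. Choose a rational line through
the origin in each gap between consecutive cones, and a rational linear form
that vanishes on it. The signs of these forms determine which cone contains a
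given nonzero point of their union. By compactness there is a rational
$\rho\in(0,1/5]$ such that all the forms have absolute value at least $\rho$ at
all points of the cones with norm at least $1/2$. This $\rho$ is the margin.

The tests are these forms, the nine affine functions in \eqref{eq:check}, the
function $\tau-3/2$, and the functions $z-c-1/2$ for $1\le c<N$. A sign vector
selects a letter as follows.
\begin{enumerate}
\item If it reports a violation of \eqref{eq:check}, it selects the inverse of
the letter whose cone it indicates.
\item Otherwise, if it reports $\tau>3/2$, it selects $0$.
\item Otherwise, it selects the letter $c$ that it reports to be nearest to $z$.
\end{enumerate}
A sign vector for which this rule names no letter selects $0$. By
Lemmas~\ref{lem:history} and~\ref{lem:check}, the controller has the following
property.
\begin{quote}
$(\ast)$ Let $w=uv$ with $|v|\le L_{j(w)}$. Every sign vector that is faithful
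at the registers at $w$ appends the next letter of $\pi$ if $v$ is empty, and
cancels the last letter of $v$ otherwise.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Choice of constants.} In this proof, time $t$ refers to slice $n+t$. Put
$\kappa=1/2-\eta$ and $D(t)=b\log_2(t+1)$, where $b$ is a positive integer. Let
$f(t',t)$ be the number of mode failures at times $t'+1,\dots,t$. Consider the
event
\begin{equation}\label{eq:faults}
2f(t',t)\le(1-\kappa)(t-t')+D(t)\qquad\text{for all }0\le t'<t .
\end{equation}
By Hoeffding's inequality, a given pair with $t-t'=l$ violates this with
probability at most
\[
\exp\bigl(-(\kappa l+D(t))^2/(2l)\bigr)\le\exp(-2\kappa D(t)).
\]
Fix $b$ so large that $\sum_{t\ge1}t\exp(-2\kappa D(t))\le\varepsilon/2$. Next
fix $t_0\ge1$ such that
\begin{equation}\label{eq:t0}
\kappa t-D(t)>2\sqrt{t+1}\,\bigl(D(t)+1\bigr)\qquad\text{for all }t\ge t_0 .
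\end{equation}
Set $K=2b$ and $L_0=\lceil D(t_0)\rceil$. Let $C_0$ be an integer with
$C_0\ge3+(3L_j-j)/2$ for all $j\ge0$, and complete the controller with the
scores
\[
h_{\run}=0,\qquad h_{\halt_1}=O-J/2-C_0,\qquad h_{\halt_0}=-O-J/2-C_0 .
\]
None of these choices depends on the input. Apply Lemma~\ref{lem:noise} with
error $\varepsilon/2$. With probability at least $1-\varepsilon$, both its
conclusion and \eqref{eq:faults} hold. The rest of the argument is deterministic
on this event. The starting point supplied by Lemma~\ref{lem:noise} changes with
time, but this is harmless, because $(\ast)$ holds for every starting point
within $\mu$ of $r_0$.

\emph{Progress.} Let $w_t=u_tv_t$ be the reduced word at time $t$, and let
$j_t=j(w_t)$. We prove by induction that
\begin{equation}\label{eq:walk}
|u_t|\ge\kappa t-D(t),\qquad|v_t|\le D(t)\le L_{j_t}.
\end{equation}
This is clear for $t=0$. Suppose that it holds before time $t$. Then $(\ast)$
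applies to every move up to time $t$ whose mode did not fail.

Each such move increases $|u|-|v|$ by one. A failed move appends or cancels one
letter, so it decreases $|u|-|v|$ by at most one. Hence
$|u_t|\ge t-2f(0,t)\ge\kappa t-D(t)$.

If $v_t$ is nonempty, let $t'<t$ be the last time at which $v_{t'}$ was empty.
The move at time $t'+1$ failed. From then until time $t$, each move that did not
fail shortened $v$ by one, and each failed move lengthened it by at most one.
Hence $|v_t|\le2f(t',t)-(t-t')\le D(t)$.

Finally, suppose that $L_{j_t}<D(t)$. Then $t>t_0$, by the choice of $L_0$.
Since $K=2b$, we also have $\lfloor\log_2(j_t+1)\rfloor<\frac12\log_2(t+1)$, and
so $j_t+1<2\sqrt{t+1}$. It follows that
\[
\kappa t-D(t)\le|u_t|\le(j_t+1)(L_{j_t}+1)\le2\sqrt{t+1}\,\bigl(D(t)+1\bigr),
\]
contrary to \eqref{eq:t0}. This proves \eqref{eq:walk}.

\emph{Output.} Write $j=j_t$ and $\Sigma_j=o(c_1)+\dots+o(c_j)$. Each letter
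changes $J$ and $O$ by at most one, and $|v_t|\le L_j$. Allowing for the initial
error,
\[
|J-j|\le L_j+1,\qquad|O-\Sigma_j|\le L_j+1 .
\]
These bounds also hold, with $j=0$, while the input is being loaded. If the
machine never reaches $\halt_1$, then $\Sigma_j\le0$, and if it never reaches
$\halt_0$, then $\Sigma_j\ge0$. So if it never reaches $\halt_i$,
\[
h_{\halt_i}\le-j/2-C_0+\tfrac32(L_j+1)\le-1 ,
\]
and $\halt_i$ is not a faithful output. This proves (a).

If the machine reaches $\halt_i$ after $T\ge1$ steps, then for $j\ge T$,
\[
h_{\halt_i}\ge j/2-T-C_0-\tfrac32(L_j+1).
\]
Since $L_j$ grows logarithmically, there is a constant $C_1\ge1$ such that the
right side is at least $1$ whenever $j\ge C_1T$. The output $\halt_i$ is then
the only faithful one. If instead $j_t<C_1T$, then
$\kappa t-D(t)\le(j_t+1)(L_{j_t}+1)$ gives $t<CT\log_2(T+1)$ for a suitable
constant $C$. This proves (b).
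\end{proof}

\begin{remark}
The hidden discrete variables can all be taken to be binary, each failing
independently at rate $\eta<1/2$. Build the controller for mode failure rate
$1/4$. Replace each of the $m$ logistic coordinates of the mode by an odd number
$l$ of conditionally independent copies, and let the $m$ majorities index the
matrix applied to $X_{t-1}$. Count a slice as a mode failure if more than half
the copies of some coordinate fail. These events are independent across slices,
and each has probability at most $m\exp(-2l(1/2-\eta)^2)$, which is below $1/4$
for large $l$. The proof then goes through with $ml$ in place of $m$ in the last
estimate of Lemma~\ref{lem:noise}.
\end{remark}

\subsection{Inference in noisy networks}

The marginals of the network in \cite{Brule16} can be propagated exactly because
they are point masses. We make no claim of exact inference here, and none is
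needed to read off the answer. The evidence consists of root variables, so
forward sampling draws from the posterior. By Hoeffding's inequality,
$O(\xi^{-2}\log(1/p))$ independent runs estimate any given $P(Y_t=y)$ to within
$\xi$, except with probability $p$. Each run takes constant work per slice if
real arithmetic, exponentials and random samples have unit cost. For small
$\varepsilon$, both theorems separate right answers from wrong ones by a fixed
gap around $1/2$, so a fixed $\xi$ suffices.

Without a bound on the time, even coarse approximation is impossible.

\begin{corollary}
Let $\sigma>0$, $0<\eta<1/2$ and $0<\varepsilon<1/2-\eta$. There is a fixed
Gaussian--softmax network of dimension $13$ and variance $\sigma^2$, with
uniform failures at rate $\eta$, such that every input satisfies one of the
following, and it is undecidable which:
\begin{enumerate}
\item $P(Y_t=\halt_1)\le\eta+\varepsilon$ for all $t$;
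\item $P(Y_t=\halt_1)\ge1-\eta-\varepsilon$ for all sufficiently large $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to a two-stack machine that reaches $\halt_1$
exactly on the members of an undecidable, recursively enumerable set.
\end{proof}

\section{Discussion}

These results show that the computational power found in \cite{Brule16} does not
depend on deterministic mechanisms. A causal model with a fixed number of
variables per time step can carry out any computation even though each of its
continuous mechanisms is noisy and each of its discrete mechanisms is overridden
almost half the time.

The analogy with recurrent neural networks \cite{SS95} therefore breaks down in
the presence of noise. A saturated network keeps its state in a bounded set,
where Gaussian noise erases the past \cite{MS99}. A linear Gaussian variable is
unbounded, and Proposition~\ref{prop:growth} shows that a universal network must
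use an exponentially large part of its range. Growth does nothing against a
wrong mode, however, since the resulting error is as large as the signal. For
that, the construction uses the fact that all the continuous variables see the
same mode, so that a wrong move is recorded by the very update that makes it. It
also uses exact weights and exactly observed inputs.

Two questions remain. We have not shown that three and thirteen are the least
possible numbers of continuous variables. Nor do we know whether the logarithmic
slowdown in Theorem~\ref{thm:main} can be removed. The proof uses the waiting
periods twice, to outlast bursts of failures and to make the product in
Lemma~\ref{lem:history}(c) converge, and a real-time simulation at a constant
failure rate would need a replacement for both.

\end{document}
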